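\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf SHORT PROOFS FOR THE ONE-LAG VOLATILITY}
\vspace{2pt}
\centerline{\large\bf FUNCTION AND ITS PLUG-IN BANDWIDTH}
\vspace{15pt}

\begin{quotation}
\noindent\textbf{Abstract}: Volatility can be studied nonparametrically through
the variance of a return given the previous one. Giordano and Parrella base such
an analysis on two theorems: a one-lag representation of the $GARCH(1,1)$ model,
and the consistency of a bandwidth computed from a neural network. We derive the
representation, which is a statement about conditional moments, from a single
identity and without its symmetry and density assumptions. The bandwidth theorem
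is false as printed. We give counterexamples and a short proof of a corrected
version, under weaker conditions on the network. The proof uses the total
variation of the network in place of covering numbers.

\vspace{9pt}
\noindent\textit{\textbf{Key words and phrases:}} volatility function, $GARCH$
model, plug-in bandwidth, bounded variation.
\end{quotation}

\section{Introduction}

Nonparametric volatility models protect against a wrong choice of functional
form. H\"ardle and Tsybakov \cite{HT} estimated them by local polynomials, and
Franke and Diagne \cite{FD} by neural networks. Giordano and Parrella \cite{GP}
addressed two practical obstacles: i) the number of lags and ii) the choice of
the bandwidth. Their Theorem 1 gives the $GARCH(1,1)$ model of \cite{Bol} a
volatility function with one lag. Their Theorem 2, on which their confidence
intervals and symmetry test depend, asserts that a plug-in bandwidth built from a
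least squares network is consistent. Either can be regarded as the main theorem,
so we treat both, with the same numbering. Our comments refer to the 2016 arXiv
text. We have not seen the 2019 journal version, and we know of no other proofs.

The proof of Theorem 1 in \cite{GP} constructs an auxiliary $ARCH(1)$ process,
uses symmetry to center its errors, and then conditions on the last return. We
keep only the conditioning step, because the formula to be proved is the $GARCH$
recursion in another notation. Conditioning a latent variance on the current
state is also familiar in continuous time \cite{Gy}.

The proof of Theorem 2 in \cite{GP} uses four lemmas, two propositions, a
corollary and the sieve consistency theorem of \cite{FD}. Its Lemmas 2 and 4
treat second differentiation as a bounded operator on $L^2$, which it is not. The
statement itself also fails, so we prove a corrected one. The simplification is
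that a network with one input and output weights of total size $\Delta$ has total
variation at most $\Delta$. A law of large numbers over half-lines therefore
controls all such networks at once. Apart from elementary probability, we use
only the ergodic theorem, Harris' theorem and Bernstein's inequality for
independent variables.

The ingredients have precedents. The passage from half-lines to functions of
bounded variation is the idea of Koksma's inequality \cite{KN}. The marked
empirical process that appears was studied for time series in \cite{KS}, and the
comparison with independent variables is a standard blocking argument \cite{Yu}.
Least squares with control of the total variation is treated in \cite{MG}, and
Bartlett \cite{Ba} showed that the size of the weights can replace the number of
nodes. Fan, Wang and Zhao \cite{FWZ} estimate derivatives by convolving a fitted
network with a kernel, and we borrow this device.

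Section \ref{setup} states the representation and Section \ref{band} the
bandwidth theorem. Section \ref{concl} concludes. Appendix \ref{proofs} contains
the assumptions and the proofs of the theorems, and Appendix \ref{supp} three
lemmas and the counterexamples.

\section{A one-lag setup for volatility}\label{setup}

Throughout, the errors $\varepsilon_t$ are i.i.d.\ with mean zero and variance
one, and $\varepsilon_t$ is independent of $\{X_u:u<t\}$. The nonparametric
$ARCH(1)$ model is
\begin{equation}\label{narch}
X_t=\sigma(X_{t-1})\varepsilon_t .
\end{equation}
The $GARCH(1,1)$ process is the stationary solution of
\begin{equation}\label{garch}
X_t=s_t\varepsilon_t,\qquad s_{t+1}^2=\alpha_0+\alpha_1X_t^2+\beta s_t^2,
\end{equation}
where $\alpha_0,\alpha_1>0$, $\beta\ge0$ and $\alpha_1+\beta<1$. Here $s_t>0$ is
a function of the errors before time $t$, and
$Es_t^2=\alpha_0/(1-\alpha_1-\beta)$. As in \cite{GP}, put $B_0=\beta Es_t^2$ and
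$A_0=\alpha_0+B_0$. For $\varepsilon_t\neq0$ and $x\ne0$, put
\[
\tilde\varepsilon_t^{\,2}=\frac{\alpha_1\varepsilon_t^2+\beta}{\alpha_1+\beta},
\qquad
C_{\tilde\varepsilon_t}=1+\frac{\beta}{\alpha_1}
\Big(1-\frac1{\tilde\varepsilon_t^{\,2}}\Big),
\]
\[
g(x)=E\big(1/C_{\tilde\varepsilon_t}\mid X_t=x\big),\qquad
\tilde g(x)=g(x)-\frac{B_0}{(\alpha_1+\beta)x^2}.
\]

\begin{theorem}\label{th1}
For the process (\ref{garch}), with no further condition on the errors, the
function
\begin{equation}\label{formula}
\sigma^2(0)=A_0,\qquad
\sigma^2(x)=A_0+(\alpha_1+\beta)\tilde g(x)x^2\quad(x\neq0)
\end{equation}
is a version of $\mathrm{Var}(X_{t+1}\mid X_t=x)$. Moreover
$X_t=\sigma(X_{t-1})\eta_t$, where $\{\eta_t\}$ is a stationary martingale
difference sequence with $E(\eta_t^2\mid X_{t-1})=1$.
\end{theorem}

\begin{remark}\rm
In \cite{GP} the models (\ref{narch}) and (\ref{garch}) are called equivalent,
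and the proof given there establishes this in the sense of (\ref{formula}), for
errors with a symmetric density. Theorem \ref{th1} contains that result. The
stronger reading, with $\eta_t$ independent of the past, is false whenever
$\beta>0$ and the errors have a density (Example 1 in Appendix \ref{counter}).
\end{remark}

\section{Nonparametric estimation of the bandwidth}\label{band}

Now let $X_0,\dots,X_n$ follow (\ref{narch}), with stationary law $\mu$ and
density $f_X$. Write $m=\sigma^2$, $\kappa=E\varepsilon_t^4$, $Z_t=X_{t-1}$ and
$Y_t=X_t^2$. Let $P_n$ denote the average over $t=1,\dots,n$, with functions of
one variable evaluated at $Z_t$. Put $\|f\|_n^2=P_nf^2$ and
$\mu_n(I)=P_n\ind_I$.

The target bandwidth of \cite{GP} for the local linear estimator on an interval
$I$ is $h_I=\{\mathbb V_I/(4n\mathbb B_I)\}^{1/5}$, where
\[
\mathbb B_I=\frac{C_1^2}{\mu(I)}\int_I(m'')^2d\mu,\qquad
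\mathbb V_I=\frac{C_2(\kappa-1)}{\mu(I)}\int_Im^2(u)\,du,
\]
and $C_1,C_2>0$ are known kernel constants. Its local counterpart is
\[
h^{opt}(x)=\left\{\frac{C_2(\kappa-1)m^2(x)}{4nC_1^2\,m''(x)^2f_X(x)}\right\}^{1/5}.
\]
Fix $x$ and a bounded positive sequence $\{a_n\}$. Let
$I_n=[x-a_n/2,\,x+a_n/2]$, and let $J$ be a fixed compact interval containing all
points within distance 1 of $\bigcup_nI_n$.

Given an activation function $\Gamma$, let $\mathcal F_n$ be the class of
networks
\[
f(u)=c_0+\sum_{k=1}^{d_n}c_k\Gamma(v_ku+w_k),\qquad
\sum_{k=1}^{d_n}|c_k|\le\Delta_n .
\]
The parameter set is not compact, so we allow approximate minimizers. The fit
$q=q_n\in\mathcal F_n$ is any measurable choice with
\begin{equation}\label{LS}
P_n(Y-q)^2\le\inf_{f\in\mathcal F_n}P_n(Y-f)^2+\delta_n,\qquad
\delta_n\to0\ \text{a.s.}
\end{equation}
This includes exact minimizers whenever they exist.

We smooth $q$ before differentiating it. Cut $J$ into $\lceil n^{1/6}\rceil$
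equal cells. On each cell let $r_n$ be the mean of the $Y_t$ whose $Z_t$ falls in
it, or zero if there are none. For a $C^2$ probability density $\varphi$
supported in $[-1,1]$, define
\begin{equation}\label{smooth}
b_n=\Big(n^{-1/6}+\int_J|q-r_n|\,du\Big)^{1/4},\qquad
\tilde q(u)=\int q(u-b_nv)\varphi(v)\,dv .
\end{equation}
Both are computed from the data. Take $n^*\to\infty$ equally spaced points $z_i$
spanning $I$, and set $\hat\kappa=P_nZ^4/P_nq^2$,
\begin{equation}\label{est}
\widehat{\mathbb B}_I=\frac{C_1^2P_n[(\tilde q'')^2\ind_I]}{\mu_n(I)},\qquad
\widehat{\mathbb V}_I=\frac{C_2(\hat\kappa-1)}{\mu_n(I)}\,
\frac{|I|}{n^*}\sum_{i=1}^{n^*}\tilde q^2(z_i).
\end{equation}
Finally, let
$\hat h_I=\{\widehat{\mathbb V}_I/(4n\widehat{\mathbb B}_I)\}^{1/5}$ when this is
a positive number, and $\hat h_I=1$ otherwise.

\begin{theorem}\label{th2}
Let assumptions (a) and (b) of Appendix \ref{proofs} hold, and let
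$m''(x)\neq0$.
\begin{itemize}
\item If $a_n\to a>0$, then $\hat h_{I_n}/h_I\to1$ almost surely, where
$I=[x-a/2,\,x+a/2]$.
\item If $a_n\to0$ and $na_n\to\infty$, then $\hat h_{I_n}/h^{opt}(x)\to1$ in
probability. The convergence is almost sure if $na_n/\log^2n\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}\label{changes}\rm
We have made three corrections to Theorem 2 of \cite{GP}.
\begin{itemize}
\item[i)] The factor $|I|$ in (\ref{est}) is missing there. Without it the
theorem fails for every choice of $q$ (Example 2).
\item[ii)] There, $q$ stands in place of $\tilde q$. This fails for some fits
satisfying (\ref{LS}), even after correction i) (Example 3). We have not decided
whether smoothing can be omitted for exact minimizers.
\item[iii)] There, almost sure convergence is claimed as soon as
$na_n\to\infty$. But the window can then be empty infinitely often (Example 4).
Replacing $a_n$ by $\max(a_n,n^{-1}\log^3n)$ gives almost sure convergence for
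every $a_n\to0$.
\end{itemize}
\end{remark}

\section{Conclusions}\label{concl}

\begin{itemize}
\item The one-lag representation of $GARCH(1,1)$ follows from one identity, for
any error law with mean zero and variance one.
\item The bandwidth theorem needs the corrections of Remark \ref{changes}. It then
follows from a law of large numbers over half-lines, with no upper bound on the
number of nodes. The price is the smoothing step (\ref{smooth}), which is chosen
for ease of proof and not for performance in small samples.
\end{itemize}

\appendix
\section{Assumptions and Proofs}\label{proofs}

Theorem \ref{th1} uses none of the following conditions.

\vspace{8pt}\noindent\textbf{Assumptions (a)}
\begin{enumerate}
\item[(a1)] $\kappa<\infty$, and the error density is continuous and positive.
\item[(a2)] $\sigma>0$ and $\sigma\in C^2(\mathbb R)$.
\item[(a3)] $\sigma(y)\le M(1+|y|)$ for all $y$, where $\kappa M^4<1$.
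\item[(a4)] $\{X_t\}$ is a strictly stationary solution of (\ref{narch}).
\item[(a5)] $f_X$ is continuous and positive.
\end{enumerate}

\noindent\textbf{Assumptions (b)}
\begin{enumerate}
\item[(b1)] $\Gamma$ is continuous and nondecreasing, with $\Gamma(-\infty)=0$
and $\Gamma(\infty)=1$.
\item[(b2)] $d_n\to\infty$, $\Delta_n\to\infty$ and $\Delta_n=o(n^{1/3})$.
\end{enumerate}

These conditions follow from those of \cite{GP}. In particular, the requirement
$Q_1(n)=n^{-1/2}\Delta_n^2d_n\log(\Delta_n^2d_n)\to0$ made there gives
$\Delta_n=o(n^{1/4})$. Their further condition
$Q_2(n)=\Delta_n^4/n^{1-\lambda}\to0$, for some $\lambda>0$, is not needed.

We use Harris' theorem in the following form \cite[Theorems 1.2 and 3.2]{HM}.
Suppose that a Markov kernel $\Pi$ satisfies $\Pi W\le\gamma W+K$ for a function
$W\ge0$ and constants $\gamma\in(0,1)$, $K\ge0$. Suppose also that on each
sublevel set of $W$ the measures $\Pi(z,\cdot)$ dominate a common nonzero
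measure. Then the invariant law $\mu$ is unique, $\int W\,d\mu<\infty$, and for
some $C<\infty$ and $\rho\in(0,1)$,
\begin{equation}\label{harris}
\sup_A|\Pi^k(z,A)-\mu(A)|\le C(1+W(z))\rho^k .
\end{equation}
For model (\ref{narch}) take $W(z)=z^4$. The first hypothesis holds because
$\Pi W(z)\le\kappa M^4(1+|z|)^4$. The second holds because the transition density
is jointly continuous and positive. Thus $\{X_t\}$ is ergodic and
$EX_t^4=\kappa\int m^2d\mu<\infty$.

\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th1}:}
On $\{X_t\ne0\}$, the definitions and (\ref{garch}) give
\[
C_{\tilde\varepsilon_t}
=\frac{(\alpha_1+\beta)\varepsilon_t^2}{\alpha_1\varepsilon_t^2+\beta}
=\frac{(\alpha_1+\beta)X_t^2}{s_{t+1}^2-\alpha_0}>0 .
\]
Solve for $s_{t+1}^2$ and condition on $X_t$. On this event we get
\[
E(s_{t+1}^2\mid X_t)=\alpha_0+(\alpha_1+\beta)g(X_t)X_t^2=\sigma^2(X_t).
\]
The event $\{X_t=0\}=\{\varepsilon_t=0\}$ is independent of $s_t$. If it is not
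null, the mean of $s_{t+1}^2$ on it is therefore $\alpha_0+\beta Es_t^2=A_0$.
Given the errors up to time $t$, $X_{t+1}$ has mean zero and variance
$s_{t+1}^2$. Both claims follow, with $\eta_{t+1}=X_{t+1}/\sigma(X_t)$; note that
$\sigma^2\ge\alpha_0$. \hfill$\Box$

\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th2}:}
We use the lemmas proved in Appendix \ref{prelim}. By Lemma \ref{net},
$P_nq^2\to\int m^2d\mu$, so $\hat\kappa\to\kappa$ a.s. Also $\kappa>1$, since the
errors have a density. By Lemma \ref{unif}, almost surely $\tilde q\to m$ and
$\tilde q''\to m''$ uniformly on $\bigcup_kI_k$.

Let $a_n\to a>0$. Lemma \ref{lln}, with $U=1$ and with
$U=m''(Z)^2\ind_J(Z)$, gives $\mu_n(I_n)\to\mu(I)$ and
$P_n[(m'')^2\ind_{I_n}]\to\int_I(m'')^2d\mu$ a.s. The Riemann sum in (\ref{est})
tends to $\int_Im^2du$. So the two estimators converge a.s.\ to
$\mathbb B_I>0$ and $\mathbb V_I>0$.

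Let $a_n\to0$. Any average of values of $(\tilde q'')^2$ on $I_n$ tends to
$m''(x)^2$, and any average of values of $\tilde q^2$ on $I_n$ tends to
$m^2(x)$. Since $\mu(I_n)/a_n\to f_X(x)$, it remains to show that
$\mu_n(I_n)/\mu(I_n)\to1$. By (\ref{harris}) and $I_n\subset J$,
\[
\mathrm{Var}\,\mu_n(I_n)\le\frac2n\sum_{k\ge0}\int_{I_n}
|\Pi^k(z,I_n)-\mu(I_n)|\,d\mu(z)=O(\mu(I_n)/n).
\]
This gives convergence in probability when $na_n\to\infty$. When
$na_n/\log^2n\to\infty$, apply (\ref{bern}) below with $U=\ind_{I_n}(Z)$, $L=1$
and $s=\epsilon\mu(I_n)$. The bound is summable for each $\epsilon>0$, so the
convergence is almost sure. \hfill$\Box$

\section{Supplementary results}\label{supp}

\subsection{Preliminary results}\label{prelim}

Assumptions (a) and (b) are in force. Write
$\|\psi\|_{\BV}=\sup|\psi|+\TV(\psi)$, where $\TV$ is the total variation on
$\mathbb R$.

\begin{lemma}\label{lln}
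Let $U_t$ be a fixed Borel function of $(X_{t-1},X_t)$ with $EU^2<\infty$. Then,
almost surely,
\[
\sup_{\|\psi\|_{\BV}\le1}\big|P_n[U\psi(Z)]-E[U\psi(Z)]\big|=O(n^{-1/3}).
\]
\end{lemma}

\noindent\textit{\textbf{Proof:}} Suppose first that $0\le U\le L$. Split
$\{1,\dots,n\}$ into residue classes modulo $k=\lceil c\log n\rceil$. By
(\ref{harris}), the law of $(X_{t+k-1},X_{t+k})$ given $X_0,\dots,X_t$ is at
expected total variation distance $O(\rho^k)$ from its unconditional law. By
induction, the joint law of the $U_t$ in one class is within $O(n\rho^k)$ of that
of independent copies. If $P_nU$ deviates from $EU$ by more than $s$, so does the
mean of some class. For a large constant $c$, Bernstein's inequality therefore
gives
\begin{equation}\label{bern}
\Pr(|P_nU-EU|>s)\le
2k\exp\Big(-\frac{\lfloor n/k\rfloor s^2}{2EU^2+Ls}\Big)+O(n^{-3}),
\end{equation}
uniformly in $U$, $L$ and $s$.

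For the lemma we may assume $U\ge0$. Write $\psi=\psi(-\infty)+\psi_1-\psi_2$,
with $\psi_i\ge0$ nondecreasing and $\sup\psi_1+\sup\psi_2=\TV(\psi)$. Since
$\psi_i=\int_0^{\sup\psi_i}\ind_{\{\psi_i>y\}}\,dy$, it suffices to treat
indicators of right half-lines. As $\mu$ has no atoms, there are right half-lines
$\mathbb R=H_0\supset\dots\supset H_n=\emptyset$ with
$E[U\ind_{H_j}(Z)]=(1-j/n)EU$. By monotonicity we may restrict to these, at a
cost of $EU/n$.

Replacing $U$ by $\min(U,n^{1/3})$ costs at most $n^{-1/3}(P_nU^2+EU^2)$, which
is a.s.\ $O(n^{-1/3})$ by the ergodic theorem. Now apply (\ref{bern}) to each
$\min(U,n^{1/3})\ind_{H_j}(Z)$, with $L=n^{1/3}$ and $s=n^{-1/3}$. The exponent
has order $n^{1/3}/\log n$, so the $n+1$ probabilities add up to $O(n^{-2})$. The
Borel--Cantelli lemma finishes the proof. \hfill$\Box$

\vspace{6pt}
The bound is uniform, so it also applies to a function $\psi$ chosen from the
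data, the expectation being taken with $\psi$ held fixed.

\begin{lemma}\label{net}
Almost surely, $\|q-m\|_n\to0$ and $\int_J|q-m|\,du\to0$.
\end{lemma}

\noindent\textit{\textbf{Proof:}} Fix a network $f$. It belongs to
$\mathcal F_n$ for large $n$, and then $\psi=q-f$ has $\TV(\psi)\le2\Delta_n$
because $\Gamma$ is monotone. Hence $\|\psi-P_n\psi\|_{\BV}\le4\Delta_n$. The
noise $\xi=Y-m(Z)$ is square integrable and $E(\xi\mid Z)=0$. By Lemma \ref{lln},
\[
|P_n[\xi\psi]|\le|P_n[\xi(\psi-P_n\psi)]|+|P_n\xi|\,\|\psi\|_n
=O(\Delta_nn^{-1/3})+o(1)\|\psi\|_n .
\]
Expanding the squares in (\ref{LS}) and using (b2), we get
\[
\|\psi\|_n^2\le2P_n[(m-f+\xi)\psi]+\delta_n
\le\big(2\|m-f\|_n+o(1)\big)\|\psi\|_n+o(1).
\]
By the ergodic theorem, $\limsup\|q-m\|_n\le3\|m-f\|_{L^2(\mu)}$ a.s. Networks
are dense in $L^2(\mu)$, because step functions are dense and
$\Gamma(v(\cdot-y))\to\ind_{(y,\infty)}$ in $L^2(\mu)$ as $v\to\infty$. Letting
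$f\to m$ along a sequence proves the first claim.

It follows that $\inf_J|q-m|\le\|q-m\|_n/\mu_n(J)^{1/2}\to0$. The variation of
$q-m$ on $J$ is $O(\Delta_n)$, so $\|\,|q-m|\ind_J\|_{\BV}=O(\Delta_n)$. Lemma
\ref{lln} with $U=1$ gives
\[
\int_J|q-m|\,d\mu\le\|q-m\|_n+O(\Delta_nn^{-1/3})\to0 .
\]
The second claim follows because $\min_Jf_X>0$. \hfill$\Box$

\begin{lemma}\label{unif}
Almost surely, $\tilde q\to m$ and $\tilde q''\to m''$ uniformly on
$\bigcup_kI_k$.
\end{lemma}

\noindent\textit{\textbf{Proof:}} By Lemma \ref{lln} with $U=Y$ and $U=1$, the
value of $r_n$ on a cell $A$ is
\[
\frac{\int_Am\,d\mu+O(n^{-1/3})}{\mu(A)+O(n^{-1/3})},
\]
uniformly over the cells. Both $|A|$ and $\mu(A)$ have exact order $n^{-1/6}$,
and $m$ is Lipschitz on $J$. So $\sup_J|r_n-m|=O(n^{-1/6})$. Hence $b_n\to0$ by
Lemma \ref{net}, and $\int_J|q-m|\,du=O(b_n^4)$ by (\ref{smooth}).

Write $q=(q-m)+m$ in the convolution. Put the derivatives on $\varphi$ in the
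first part and on $m$ in the second. For $j\in\{0,2\}$, $u\in\bigcup_kI_k$ and
$b_n\le1$, this gives
\[
|\tilde q^{(j)}(u)-m^{(j)}(u)|\le
\frac{\sup|\varphi^{(j)}|}{b_n^{j+1}}\int_J|q-m|
+\sup_{|v|\le b_n}|m^{(j)}(u-v)-m^{(j)}(u)| .
\]
The first term is $O(b_n)$. The second tends to zero uniformly in $u$, since
$m^{(j)}$ is uniformly continuous on $J$. \hfill$\Box$

\subsection{Counterexamples to the stronger statements}\label{counter}

These examples are not used in the proofs above.

\vspace{6pt}\noindent\textbf{Example 1 (independent errors).}
In (\ref{garch}), let $\beta>0$ and let the errors have a density. Suppose that
$X_{t+1}=\tau(X_t)\eta_{t+1}$, where $\eta_{t+1}$ has unit variance and is
independent of $X_t,X_{t-1},\dots$. The variance of $X_{t+1}$ given these returns
is
\[
s_{t+1}^2=\frac{\alpha_0}{1-\beta}+\alpha_1\sum_{j\ge0}\beta^jX_{t-j}^2,
\]
so $s_{t+1}^2=\tau^2(X_t)$. By (\ref{garch}), $s_t=\chi(s_t\varepsilon_t)$ a.s.\
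for a Borel function $\chi$. By Fubini's theorem, for almost every value $v$ of
$s_t$, the set $\{\chi=v\}$ contains $v\varepsilon_t$ a.s., and so has positive
Lebesgue measure. Only countably many level sets can have positive measure, so
$s_t$ is discrete. But
$s_t^2=\alpha_0+(\alpha_1\varepsilon_{t-1}^2+\beta)s_{t-1}^2$ has no atoms, a
contradiction.

\vspace{6pt}
In the other examples, take (\ref{narch}) with standard normal errors and
$m(u)=0.1+0.5u^2$. Let $\Gamma$ be logistic, $d_n=\Delta_n=2+\lceil\log n\rceil$
and $n^*=n$. All hypotheses of Theorem 2 of \cite{GP} hold, $m''=1$, and the
transition density is at most 2. Let $\widehat{\mathbb B}{}^\circ_I$ and
$\widehat{\mathbb V}{}^\circ_I$ be the estimators printed in \cite{GP}, that is,
(\ref{est}) with $q$ for $\tilde q$ and without the factor $|I|$.

\vspace{6pt}\noindent\textbf{Example 2 (the missing factor).}
As in Lemma \ref{net}, $\|(q-m)^2\ind_J\|_{\BV}=O(\Delta_n^2)$, so Lemma
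\ref{lln} gives $\int_J(q-m)^2du\to0$. The Riemann sum of $q^2$ has error
$O(\Delta_n^2/n)$. Hence $\widehat{\mathbb V}{}^\circ_I\to\mathbb V_I/|I|$ a.s.\
for each fixed $I$. Consistency of the printed bandwidth would force
$\widehat{\mathbb B}{}^\circ_I\to\mathbb B_I/|I|$, that is,
\[
P_n[(q'')^2\ind_I]\stackrel{p}{\longrightarrow}\mu(I)/|I| .
\]
For $I=[0,2]$ this limit is $\mu([0,2])/2$. Adding the limits for $[0,1]$ and
$[1,2]$ gives $\mu([0,2])$ instead, a contradiction.

\vspace{6pt}\noindent\textbf{Example 3 (the unsmoothed derivative).}
Let $\bar q$ satisfy (\ref{LS}) for the class with $d_n-1$ nodes and bound
$\Delta_n-1$. For large $n$, choose a data point $Z_j\in I$ and put
\[
q(u)=\bar q(u)+n^{-1}\Gamma(1+v(u-Z_j)).
\]
Since $\Gamma''(1)\ne0$, we can take $v$ so large that $|q''(Z_j)|\ge n$. We have
$q\in\mathcal F_n$. Lemma \ref{net}, applied to both classes, shows that
$P_n(Y-q)^2$ and the infimum in (\ref{LS}) both tend to $E(Y-m(Z))^2$. So $q$
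satisfies (\ref{LS}), and yet $\widehat{\mathbb B}{}^\circ_I\ge C_1^2n$. The
ratio of the estimated bandwidth to $h_I$ tends to zero, with or without the
factor $|I|$.

\vspace{6pt}\noindent\textbf{Example 4 (empty windows).}
The phenomenon is classical for independent data \cite{Ki}. Let
$a_n=n^{-1}\log\log\log n$ for large $n$, and let $n_k=(k!)^2$. Given the process
up to time $n_{k-1}$, the probability that $X_t\notin I_{n_k}$ for all
$n_{k-1}<t\le n_k$ is at least
\[
(1-2a_{n_k})^{n_k}\ge(\log\log n_k)^{-3}\ge1/k
\]
for large $k$. By the conditional Borel--Cantelli lemma, this happens for
infinitely many $k$ a.s. The probability that $X_t\in I_{n_k}$ for some
$0\le t\le n_{k-1}$ is at most $2(n_{k-1}+1)a_{n_k}=O(k^{-2}\log\log k)$, which
is summable. Thus a.s.\ $\mu_n(I_n)=0$ infinitely often, although
$na_n\to\infty$. For those $n$ the printed estimator is undefined.

\end{document}
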